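\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vc}{\mathrm{VCdim}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{ETH-Tight Computation of VC-Dimension by Treewidth:\\ Graphs versus Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertex set of a graph is \emph{shattered} if the closed neighborhoods cut out all of its subsets, and the \emph{VC-dimension} of the graph is the largest size of such a set. Coudert, Csik\'os, Ducoffe and Viennot computed this parameter on large sparse networks far faster than worst-case bounds suggest. We study how much sparsity provably helps. Given an $n$-vertex graph with an ordering certifying that its weak $4k$-coloring number is at most $c$, we decide whether its VC-dimension is at least $k$ in time $c^{O(k^4)}n$. For graphs of treewidth $w$, we obtain the running times $2^{O(w)}n$ and $w^{O(k^2)}n^{O(1)}$. Under the Exponential Time Hypothesis (ETH), the exponents $w$ and $k^2$ are optimal up to constant factors. Our algorithms rely on the symmetry of adjacency. For set systems whose incidence graph has treewidth $w$, we prove that ETH excludes time $2^{o(w\log w)}n^{O(1)}$. This solves an open problem of Foucaud, Gahlawat, Mc Inerney and Tale: their $2^{O(w\log w)}n$ bound is optimal for set systems under ETH, but can be improved for graphs.
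\end{abstract}

\noindent\textbf{Keywords:} VC-dimension, graph, algorithm, treewidth, weak coloring number

\section{Introduction}

The VC-dimension~\cite{VC} governs how many samples are needed to learn or to approximate a set system, and it is expensive to compute. The problem is LOGNP-complete~\cite{PY} and $W[1]$-hard~\cite{DEF}. Under randomized Gap-ETH, it has no polynomial-time approximation within a sublogarithmic factor~\cite{Man}. The first two results also hold for the neighborhood set systems of graphs~\cite{KKRUW,BFS,CCDV}. These reductions encode a set system by its incidence graph or by a split graph, which suggests that graphs and set systems are equally hard.

Practice looks different. Coudert, Csik\'os, Ducoffe and Viennot~\cite{CCDV} computed the VC-dimension $d$ of networks with millions of vertices and never found a value above $8$. Their worst-case guarantee is $O(n^d\Delta)$, where $\Delta$ is the maximum degree, yet their program typically needs seconds. This raises the question of what can be guaranteed when a graph is both sparse and of small VC-dimension.

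Degeneracy alone does not give a fixed-parameter algorithm. For open neighborhoods in graphs of degeneracy $\delta$, Drange, Greaves, Muzi and Reidl~\cite{DGMR} obtain time $\delta^{O(\delta)}n^{\lceil\log\delta+1\rceil}$ and give a conditional lower bound excluding $f(\delta)n^{o(\log\delta)}$. On classes of bounded expansion, linear time follows from general results on first-order logic~\cite{DKT,KS}. However, a shattered set of size $k$ needs $2^k$ witnesses, and searching for all of them as one pattern puts $2^k$ in the exponent.

For treewidth $w$, the best bound known to us is $2^{O(w\log w)}n$, due to Foucaud, Gahlawat, Mc Inerney and Tale~\cite{FGMT}. It applies to a common generalization of the problems for graphs and for set systems. The treewidth of a set system is here that of its incidence graph. They also exclude time $2^{o(w)}n^{O(1)}$ under ETH, and they single out the remaining gap as their hardest open problem.

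\paragraph*{Our Contributions.}
We close this gap, and the answer is different for graphs and for set systems. Under ETH, the optimal dependence on treewidth is
\[
2^{\Theta(w)}\ \text{ for graphs}\qquad\text{and}\qquad 2^{\Theta(w\log w)}\ \text{ for set systems.}
\]

Our main algorithm applies well beyond treewidth (Theorem~\ref{thm:main}). Given an ordering certifying that the weak $4k$-coloring number is at most $c$, it decides whether $\vc(G)\ge k$ in time $c^{O(k^4)}n$. The exponent is thus polynomial in $k$. If $\vc(G)\le k$, the algorithm also counts the shattered sets of every size. It rests on a feature of graphs that set systems lack. Since adjacency is symmetric, a graph without large shattered sets has few ways of attaching a candidate vertex to a set of possible \emph{witnesses}. This lets us replace the $2^k$ witness conditions by polynomials of low degree.

For graphs of treewidth $w$ we deduce a running time of $2^{O(w)}n$, and a separate argument gives $w^{O(k^2)}n^{O(1)}$ (Theorem~\ref{thm:tw}). Both exponents are optimal up to constant factors under ETH (Theorem~\ref{thm:lbgraph}). If a decomposition of width $w$ is given, the base of the exponential can even be lowered to any constant $1+\varepsilon$, at the price of a larger polynomial in $n$.

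Finally, for set systems with $m$ ranges, we show that ETH excludes time $2^{o(m\log m)}n^{O(1)}$ (Theorem~\ref{thm:lbset}). This gives the lower bound for treewidth. All our algorithms and reductions are deterministic. We have not implemented the algorithms and make no claim about their practical speed.

\paragraph*{Organization.}
Section~\ref{sec:def} fixes notation. Section~\ref{sec:hard} states the lower bounds, whose proofs are in the appendix. Section~\ref{sec:bounds} collects tools for locating shattered sets and their witnesses. Section~\ref{sec:algo} presents the main algorithm, and Section~\ref{sec:tw} treats treewidth.

\section{Definitions and notation}\label{sec:def}

Logarithms are in base $2$. We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. A \emph{set system} is a family of subsets, called \emph{ranges}, of a ground set. The \emph{trace} of a range on a set $X$ is its intersection with $X$, and $X$ is \emph{shattered} if all its subsets are traces. The VC-dimension is the largest size of a shattered set. By the Sauer--Shelah lemma~\cite{Sau,She}, a set $S$ with more than $(|S|+1)^{k-1}$ traces has a shattered subset of size $k$.

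For a graph $G=(V,E)$ on $n$ vertices we follow~\cite{CCDV}: the ranges are the closed neighborhoods $N[v]$, and their VC-dimension is $\vc(G)$. If $N[v]\cap X=Y$, we say that $v$ has trace $Y$ on $X$, or is a \emph{witness} of $Y$ on $X$.

Fix a linear order $\prec$ on $V$. Let $W_r(v)$ be the set of vertices $u$ that can be reached from $v$ by a walk of length at most $r$ whose vertices are all $\succeq u$. The \emph{weak $r$-coloring number}~\cite{KY} is the minimum of $\max_v|W_r(v)|$ over all orders. For each $r$, it is bounded on every class of bounded expansion~\cite{Zhu}. We abbreviate
\[
N^-[v]=W_1(v),\qquad R(v)=W_2(v),
\]
and extend $N[\cdot]$ and $N^-[\cdot]$ to sets by taking unions. If all sets $W_r(v)$ have size at most $c$, they can be computed in time $O(c^2n)$ by a breadth-first search of depth $r$ from each $u$ among the vertices $\succeq u$. An adjacency test then takes time $O(c)$. Running times refer to the word RAM.

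ETH asserts that, for some $\lambda>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\lambda\nu})$.

\section{Hardness}\label{sec:hard}

The following statement is proved in Appendix~\ref{app:set}.

\begin{theorem}\label{thm:lbset}
Unless ETH fails, the VC-dimension of a set system with $n$ elements and at most $m$ ranges cannot be computed in time $2^{o(m\log m)}n^{O(1)}$. In particular, it cannot be computed in time $2^{o(w\log w)}(n+m)^{O(1)}$, where $w$ is the treewidth or the vertex cover number of the incidence graph.
\end{theorem}

The bound also applies to the variant mentioned in the conclusion of~\cite{CCDV}, in which only prescribed vertices contribute their neighborhoods. Indeed, take the incidence graph and prescribe the vertices representing ranges. Each of them lies in a single prescribed neighborhood, and hence in no shattered set of size at least two.

For graphs we prove the next bounds in Appendix~\ref{app:graph}. Part~(b) is essentially due to Foucaud et al.~\cite{FGMT}. We include it because the construction for~(a) also yields it for closed neighborhoods.

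\begin{theorem}\label{thm:lbgraph}
Consider the problem of deciding whether $\vc(G)\ge k$ for an $n$-vertex graph $G$ given with a vertex cover of size $w$. Unless ETH fails, it cannot be solved in time
\begin{itemize}
\item[(a)] $f(k)\,w^{o(k^2)}n^{o(k)}$ for any function $f$, nor in time
\item[(b)] $2^{o(w)}n^{O(1)}$.
\end{itemize}
\end{theorem}

\section{Simple bounds}\label{sec:bounds}

In this section $G$ is ordered, $c\ge2$, and $|N^-[v]|\le c$ for every $v$. We call $x$ and $y$ \emph{related} if $x\in R(y)$ or $y\in R(x)$.

\begin{lemma}\label{lem:related}
If $x,y\in N[v]$ and $v\succeq x$, then $x$ and $y$ are related.
\end{lemma}
\begin{proof}
There is a walk of length at most two from $x$ to $y$ through $v$, and its smallest vertex is $x$ or $y$.
\end{proof}

Large shattered sets are easy to locate. The argument uses the counting bound of~\cite[Lemma~1]{CCDV}, and a similar dichotomy appears in~\cite{DGMR,FGMT}.

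\begin{lemma}\label{lem:large}
Let $X$ be a shattered set of size $k$ with $2^{k-2}\ge c$, and let $x$ be its last vertex. For every $y\in X$ there is a vertex $v\succeq x$ with $x,y\in N[v]$. In particular, $X\subseteq R(x)$.
\end{lemma}
\begin{proof}
At least $2^{k-2}$ subsets of $X$ contain $x$ and $y$. Their witnesses are distinct vertices of $N[x]\cap N[y]$, and at most $c-1$ vertices of $N[x]$ precede $x$.
\end{proof}

Next we show that few witnesses matter. Fix $k$ and a set $U\subseteq V$. For $A\subseteq V$ with $|A|\le k$, let $D_U(A)$ contain, for each $Y\subseteq A$, a fixed choice of $kc+1$ vertices of $U$ with trace $Y$ on $A$, or all of them if there are fewer. For $B\subseteq V$, let $\cA_U(B)$ be the family of sets of size at most $k$ that can be built as follows: start with a subset $A$ of $B$, and any number of times add to the current set $A$ a new vertex of $N^-[D_U(A)]$. The following proof adapts an argument of Alon and Gutner~\cite{AG} for dominating sets.

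\begin{lemma}\label{lem:few}
For every $X\subseteq V$ with $|X|\le k$ there is $A\in\cA_U(B)$ such that $X\cap B\subseteq A\subseteq X$ and the following holds: if $Y\subseteq A$ has a witness on $X$ in $U$, then it has one in $D_U(A)$.

If moreover $2^k\le4c$ and $|B|\le c$, then $|\cA_U(B)|\le c^{O(k)}$ and each $D_U(A)$ has size $c^{O(1)}$. The family and its sets $D_U(A)$ can be computed in time $c^{O(k)}(|U|+1)$.
\end{lemma}
\begin{proof}
Start from $A=X\cap B$ and add vertices of $(X\setminus A)\cap N^-[D_U(A)]$ one at a time, until there is none. For the final $A$ and any $x\in X\setminus A$, all vertices of $N[x]\cap D_U(A)$ precede $x$. So there are at most $c$ of them.

A witness of $Y\subseteq A$ on $X$ has trace $Y$ on $A$. If $D_U(A)$ contains all vertices of $U$ with this trace, we are done. Otherwise it contains $kc+1$ of them. At most $kc$ of those lie in $N[X\setminus A]$, and any other one is a witness of $Y$ on $X$.

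For the second part, $|D_U(A)|\le2^k(kc+1)=c^{O(1)}$. There are at most $(c+1)^k$ starting sets and at most $k$ additions, each with $c^{O(1)}$ choices. Each $D_U(A)$ is found by one scan of $U$.
\end{proof}

We also need the data structure of Drange et al.~\cite{DGMR}, restricted to small queries and adapted to closed neighborhoods.

\begin{lemma}\label{lem:query}
Suppose in addition that $|R(v)|\le c^2$ for all $v$. After preprocessing in time $(ck)^{O(1)}n\sum_{j\le k}\binom cj$, the traces on any set of size at most $k$ can be listed in time $2^k(ck)^{O(1)}$.
\end{lemma}
\begin{proof}
For every $v$ and every nonempty $Z\subseteq N^-[v]$ with $|Z|\le k$, increment a counter for $Z$. If $z$ is the last vertex of $Z$, then $Z\subseteq R(z)$, so the counter can be kept in a trie over $R(z)$ stored at $z$.

Now let $Z$ be any nonempty set of size at most $k$, with last vertex $z$. Its counter, read as zero if absent, is the number of $v\succeq z$ with $Z\subseteq N[v]$. Those with $v\prec z$ are found by scanning $N^-[z]$. We thus know $|\{v: Z\subseteq N[v]\}|$ for every subset $Z$ of the query set, the value for $Z=\emptyset$ being $n$. Fast M\"obius inversion gives the number of vertices with each trace.
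\end{proof}

\section{Algorithm}\label{sec:algo}

\begin{theorem}\label{thm:main}
Suppose we are given an $n$-vertex graph $G$, integers $k\ge1$ and $c\ge2$, and an order with $|W_{4k}(v)|\le c$ for all $v$. In time $c^{O(k^4)}n$, one can either find a shattered set of size $k+1$ or count the shattered sets of each size $\ell\le k$. In particular, one can decide whether $\vc(G)\ge k$.
\end{theorem}

\subsection{Outline of the method}

Fix $\ell\in[k]$ and prepare Lemma~\ref{lem:query} for sets of size at most $k+1$. If $2^{\ell-2}\ge c$, we test, for each $x$, all $\ell$-subsets of $R(x)$ containing $x$. By Lemma~\ref{lem:large}, this finds each shattered $\ell$-set exactly once, in time $c^{O(k)}n$. So assume $2^\ell<4c$.

Let $F(x_1,\dots,x_\ell)$ be $1$ if the $x_i$ are distinct and form a shattered set, and $0$ otherwise. We compute the sum of $F$ over $V^\ell$ and divide it by $\ell!$. There are four steps.
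\begin{enumerate}
\item Factor $F$ into conditions that each inspect a small set of witnesses.
\item Either find a shattered $(k+1)$-set inside one of these sets, or write every factor as a polynomial of low degree.
\item Expand the product into terms, each imposing at most $k^3$ equations between members of the sets $R(x_i)$.
\item Sum each term over $V^\ell$ by dynamic programming.
\end{enumerate}
All identities hold over the integers and the sum lies between $0$ and $n^k$. We therefore compute modulo $2^{k\lceil\log(n+1)\rceil}$, at cost $k^{O(1)}$ per operation.

\subsection{Local witnesses}

Apply Lemma~\ref{lem:few} with $\ell$ in place of $k$, and define
\[
S_0=\bigcup_{A\in\cA_V(\emptyset)}D_V(A),\qquad
S(x)=N^-[x]\cup\bigcup_{A\in\cA_{N[x]}(R(x))}D_{N[x]}(A).
\]
These sets have size $c^{O(k)}$, and $S(x)\subseteq N[x]$. Since $\sum_x|N[x]|\le2cn$, all of them can be computed in time $c^{O(k)}n$.

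For a tuple $(x_1,\dots,x_\ell)$, put $\xi_{i,v}=\mathbf 1[x_i\in N[v]]$ and $\eta_{j,i}=\mathbf 1[x_j\in R(x_i)]$. For $I\subseteq[\ell]$ and $S\subseteq V$, the quantity
\[
H_I(S)=1-\prod_{v\in S}\Bigl(1-\prod_{i\in I}\xi_{i,v}\prod_{i\notin I}(1-\xi_{i,v})\Bigr)
\]
indicates whether some $v\in S$ satisfies $\{i: x_i\in N[v]\}=I$. Let $F_0=H_\emptyset(S_0)$ and, for $j\in[\ell]$, let
\begin{equation}\label{eq:Fj}
F_j=\prod_{I\ni j}\Bigl(1-\bigl(1-H_I(S(x_j))\bigr)\prod_{i\in I\setminus\{j\}}(1-\eta_{j,i})\Bigr).
\end{equation}
Say that $j\in I$ is \emph{responsible} for $I$ if $\eta_{j,i}=0$ for all $i\in I\setminus\{j\}$. Then $F_j$ indicates whether $S(x_j)$ contains a witness for every $I$ for which $j$ is responsible.

\begin{lemma}\label{lem:factor}
$F=F_0F_1\cdots F_\ell$.
\end{lemma}
\begin{proof}
Suppose all factors equal $1$. Each $j$ is responsible for $\{j\}$, so $H_{\{j\}}(S(x_j))=1$, which forces $x_j$ to differ from all other entries. For a nonempty $I$, the index of the last vertex of $\{x_i:i\in I\}$ is responsible for $I$. So every nonempty subset has a witness, and $F_0$ provides one for the empty set.

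Conversely, suppose that $X=\{x_1,\dots,x_\ell\}$ is a shattered $\ell$-set. Lemma~\ref{lem:few} gives $F_0=1$. Let $j$ be responsible for $I$, and let $v$ be a witness of $Y=\{x_i:i\in I\}$. If $v\preceq x_j$, then $v\in N^-[x_j]\subseteq S(x_j)$. Otherwise, every vertex of $Y$ is related to $x_j$ by Lemma~\ref{lem:related}. As $j$ is responsible, this means $Y\subseteq R(x_j)$. Lemma~\ref{lem:few}, with $U=N[x_j]$ and $B=R(x_j)$, then gives a witness of $Y$ in $S(x_j)$. Hence $F_j=1$.
\end{proof}

\subsection{Degree reduction}

This is the step that has no counterpart for set systems. Let $S$ be $S_0$ or one of the sets $S(x)$. Using Lemma~\ref{lem:query}, we examine every $Z\subseteq S$ of size $k+1$. If $Z$ is shattered, we output it and stop. Otherwise we record a set $Y_Z\subseteq Z$ that is not a trace on $Z$. This takes time $c^{O(k^2)}n$ in total.

By symmetry, $\xi_{i,v}=\mathbf 1[v\in N[x_i]]$. Since $x_i$ does not have trace $Y_Z$ on $Z$, every tuple satisfies
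\begin{equation}\label{eq:rule}
\prod_{v\in Y_Z}\xi_{i,v}\prod_{v\in Z\setminus Y_Z}(1-\xi_{i,v})=0 .
\end{equation}
The leading coefficient is $\pm1$, so~\eqref{eq:rule} expresses $\prod_{v\in Z}\xi_{i,v}$ as an integer combination of its proper divisors. This rewriting rule comes from Smolensky's proof of the Sauer--Shelah lemma~\cite{Smo}.

Fix $j$ and a value $x$ of $x_j$, and let $S=S(x)$. Then~\eqref{eq:Fj} is an arithmetic formula of size $c^{O(k)}$ in the variables $\xi_{i,v}$ and $\eta_{j,i}$ with $i\ne j$ and $v\in S$. Here we have substituted $\xi_{j,v}=1$, which holds as $S\subseteq N[x]$. Call a polynomial \emph{reduced} if it is multilinear and, for each $i$, has degree at most $k$ in the block $(\xi_{i,v})_{v\in S}$.

We evaluate the formula bottom-up and keep all polynomials reduced. After a multiplication, we replace squares of variables by the variables themselves, which leaves degree at most $2k$ in each block. We then go through the monomials by decreasing total degree, and apply~\eqref{eq:rule} once to each monomial that is not reduced. At most $2^\ell(|S|+1)^{2k\ell}=c^{O(k^3)}$ monomials are involved. So in time $c^{O(k^3)}$ we obtain a reduced polynomial that agrees with $F_j$ on all tuples with $x_j=x$. We do this for all $j$ and $x$, and likewise for $F_0$.

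List $S(x)$ as $\sigma_1(x),\sigma_2(x),\dots$, and pad all lists to a common length with copies of $x$. A monomial is then described by indices that do not depend on $x$. Hence each $F_j$ with $j\ge1$ is a sum of $c^{O(k^3)}$ terms. Each term is a tabulated function of $x_j$ times at most $(\ell-1)(k+1)$ \emph{binary factors}
\begin{equation}\label{eq:binary}
\mathbf 1\bigl[\sigma_q(x_j)\in N[x_i]\bigr]\qquad\text{or}\qquad\mathbf 1[x_j\in R(x_i)],\qquad i\ne j.
\end{equation}
Since $S_0$ is fixed, $F_0$ is a sum of $c^{O(k^3)}$ products of functions of single vertices. By Lemma~\ref{lem:factor}, $F$ is a sum of $c^{O(k^4)}$ terms, each with at most $k(k-1)(k+1)\le k^3$ binary factors.

\subsection{From adjacencies to equations}

List $R(x)$ without repetition as $\rho_1(x),\rho_2(x),\dots$, with $\rho_1(x)=x$. An \emph{elementary function} has the form
\[
\alpha(x)\,\beta(y)\,\mathbf 1[\rho_a(x)=\rho_b(y)],\qquad a,b\in[c].
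\]
It is zero when a side of the equation is undefined.

\begin{lemma}\label{lem:elementary}
Each binary factor in~\eqref{eq:binary} is a sum of at most $c^2+2c$ elementary functions, whose weights $\alpha,\beta$ can be evaluated in time $c^{O(1)}$.
\end{lemma}
\begin{proof}
A function $g$ that vanishes on unrelated pairs satisfies
\begin{align*}
g(x,y)={}&\sum_{a\ge1}g(x,\rho_a(x))\,\mathbf 1[\rho_a(x)=\rho_1(y)]\\
&+\sum_{b\ge2}g(\rho_b(y),y)\,\mathbf 1[\rho_1(x)=\rho_b(y)],
\end{align*}
which is a sum of at most $2c$ elementary functions. This covers $\mathbf 1[x\in R(y)]$.

For $f(x,y)=\mathbf 1[\sigma_q(x)\in N[y]]$, consider $f'(x,y)=\mathbf 1[\sigma_q(x)\in N^-[x]\cap N^-[y]]$. It equals
\[
\sum_{a,b}\mathbf 1\bigl[\rho_a(x)=\sigma_q(x)\in N^-[x]\bigr]\;\mathbf 1\bigl[\rho_b(y)\in N^-[y]\bigr]\;\mathbf 1[\rho_a(x)=\rho_b(y)].
\]
If $x$ and $y$ are unrelated, every vertex of $N[x]\cap N[y]$ precedes both, by Lemma~\ref{lem:related}. As $\sigma_q(x)\in N[x]$, the difference $g=f-f'$ vanishes on unrelated pairs.
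\end{proof}

After expanding once more, $F$ is a sum of $c^{O(k^4)}$ terms of the form
\begin{equation}\label{eq:term}
\prod_{j=1}^\ell\alpha_j(x_j)\prod_{e=1}^p\mathbf 1\bigl[\rho_{a_e}(x_{i_e})=\rho_{b_e}(x_{j_e})\bigr],\qquad p\le k^3,\quad i_e\ne j_e.
\end{equation}
The weights of each term can be tabulated in time $(ck)^{O(1)}n$.

\subsection{Summation}

The next lemma completes the proof of Theorem~\ref{thm:main}. It uses dynamic programming over elimination forests, as is common when counting patterns in sparse graphs; see for instance~\cite{RS}.

\begin{lemma}
The sum of~\eqref{eq:term} over $V^\ell$ can be computed in time $(ck)^{O(k^3)}n$.
\end{lemma}
\begin{proof}
Introduce a variable $z_e\in V$ for the common value of the two sides of equation $e$. Let $\cE_j$ be the set of equations involving $x_j$. Let $T_j((z_e)_{e\in\cE_j})$ be the sum of $\alpha_j(x)$ over those $x$ for which, in every $e\in\cE_j$, the side involving $x_j$ takes the value $z_e$ at $x$. The desired sum is
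\[
\sum_{z\in V^p}\ \prod_{j}T_j.
\]
If $\cE_j=\emptyset$, then $T_j$ is a scalar, which we factor out. In a nonzero entry of $T_j$, all arguments lie in one set $R(x)$. Hence:
\begin{itemize}
\item[($*$)] any two arguments $u,u'$ of a nonzero entry of $T_j$ are joined by a walk of length at most $4$ whose vertices are all $\succeq\min(u,u')$.
\end{itemize}

Let $\Gamma$ be the graph on $[p]$ that is the union of the cliques $\cE_j$. An \emph{elimination forest} is obtained by choosing a root in each component of $\Gamma$, deleting it, and recursing on the rest of the component to get its subtrees. In such a forest, the subtree of each node induces a connected subgraph of $\Gamma$, and each $\cE_j$ lies on a root-to-leaf path. There are at most $(p+1)^p$ elimination forests.

Given $z$, compare equations by the pairs $(z_e,e)$ in lexicographic order. Exactly one elimination forest has every child larger than its parent, namely the one in which we always choose the smallest equation as the root. It thus suffices to fix a forest and sum over the assignments $z$ that increase along it.

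Consider such an assignment with a nonzero product, and let $e$ be an ancestor of $f$. Take a shortest path of $\Gamma$ from $f$ to $e$ within the subtree of $e$. It has at most one edge in each clique $\cE_j$, and so at most $\ell$ edges. All values on it are $\succeq z_e$. Concatenating the walks from~($*$) shows that $z_e\in W_{4k}(z_f)$.

For each $e$ we therefore keep a table $\tau_e$, indexed by $z_e\in V$ and by values in $W_{4k}(z_e)$ for the ancestors of $e$. All other entries are read as zero, and by the previous paragraph this loses no nonzero term. We compute, bottom-up,
\[
\tau_e=\prod_{j:\ e\text{ is deepest in }\cE_j}T_j\ \cdot\prod_{f\text{ child of }e}\ \sum_{z_f:\ (z_f,f)>(z_e,e)}\tau_f .
\]
The contribution of the forest is the product, over its roots $e$, of $\sum_{z_e}\tau_e$.

Each table has at most $c^pn$ entries, addressed by $z_e$ and by positions in $W_{4k}(z_e)$. With the same addressing, the needed entries of each $T_j$ are accumulated in one pass over $V$, and each inner sum in one pass over $\tau_f$. The total time is $(p+1)^pc^p(ck)^{O(1)}n$.
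\end{proof}

\section{Graphs of bounded treewidth}\label{sec:tw}

\begin{theorem}\label{thm:tw}
Let $G$ be an $n$-vertex graph, given with a tree decomposition of width at most $w$ with $O(n)$ bags, where $w\ge2$.
\begin{itemize}
\item[(a)] $\vc(G)$ can be computed in time $3^ww^{O(1)}n$.
\item[(b)] For every fixed $\varepsilon\in(0,1]$, it can be computed in time $O\bigl((1+\varepsilon)^wn^{3+\log(1/\varepsilon)}\bigr)$.
\item[(c)] For $k\ge1$, one can decide whether $\vc(G)\ge k$ in time $w^{O(k^2)}n^{O(1)}$.
\end{itemize}
\end{theorem}

For a graph of treewidth $w$, a decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$~\cite{Kor}, and one of width $O(w^2)$ in polynomial time~\cite{FLSPW}. So the bounds $2^{O(w)}n$ and $w^{O(k^2)}n^{O(1)}$ also hold when no decomposition is given.

Root the decomposition, and order the vertices by the depth of the topmost bag containing them. This order has the following standard property: if a path joins $x$ to $y\preceq x$ and its inner vertices come after $x$, then $y$ lies in the topmost bag of $x$. Indeed, the bags meeting the path without $y$ form a subtree rooted at that bag, while the bags containing $y$ meet this subtree and reach at least as high. Thus $|N^-[x]|\le w+1$. Cutting a walk at its successive minima also gives $|W_r(x)|\le(w+1)^r$.

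\subsection{Single-exponential time}

\begin{proof}[Proof of (a) and (b)]
We test $k=1,2,\dots$ until the answer is negative. This happens at $k=d+1$, where $d=\vc(G)$.

If $2^{k-2}\le w$, we apply Theorem~\ref{thm:main} with $c=(w+1)^{4k}$. This takes time $w^{O(k^5)}n=2^{O(\log^6w)}n$.

If $2^{k-2}>w$, then Lemma~\ref{lem:large} with $c=w+1$, together with the property of the order, puts every shattered $k$-set inside a bag. In particular, this case is only reached with $k=O(w)$. We test all $k$-subsets of all bags using Lemma~\ref{lem:query}, again with $c=w+1$.

The total time is
\[
2^{O(\log^6w)}n+w^{O(1)}n\sum_{j\le d+1}\binom{w+1}{j}2^j .
\]
The sum is at most $3^{w+1}$, which proves~(a). It is also at most $(4/\varepsilon)^{d+1}(1+\varepsilon/2)^{w+1}$. Since $2^d\le n$, we have $(4/\varepsilon)^d\le n^{2+\log(1/\varepsilon)}$, which proves~(b).
\end{proof}

\subsection{Optimal dependence on the VC-dimension}

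\begin{proof}[Proof of (c)]
If $2^{k-2}>w$, we test the $k$-subsets of the bags as above. So assume $2^{k-2}\le w$. We use Lemma~\ref{lem:few} with $c=w+1$ and $U=V$, and omit the subscript $U$. We may assume that the root bag is empty and that each node has at most two children.

Let $B_t$ be the bag of a node $t$, and let $I_t$ be the set of vertices that occur below $t$ but not in $B_t$. Then $N[I_t]\subseteq I_t\cup B_t$. Call a family $\cP$ of subsets of $I_t$ \emph{representative} if, for every shattered $k$-set $X$, there is $P\in\cP$ such that $(X\setminus I_t)\cup P$ is a shattered $k$-set. We compute a representative family of size $w^{O(k^2)}$ at every node. At the root we have $I_t=V$, and it remains to test the members of the family.

At a leaf, take $\{\emptyset\}$. At another node $t$, at most $2w+2$ vertices of $I_t$ lie in no set $I_{t'}$ of a child $t'$. Form all unions of size at most $k$ of a subset of these vertices with one member of each child's family. The sets $I_{t'}$ are disjoint, so we can exchange the part of $X$ in one of them and then in the other. The resulting family $\cP$ is therefore representative. We now prune it.

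A \emph{context} consists of a set $A\in\cA(B_t)$ and a list of at most $k$ traces on $B_t$. We view the list as a set $Q$ of formal vertices with these neighborhoods in $B_t$ and no neighbors in $I_t$. A set $P\in\cP$ \emph{fits} the context if
\begin{itemize}
\item $A\cap I_t\subseteq P$, and
\item every subset of $A\cup P\cup Q$ that meets $P\setminus A$ has a witness on $A\cup P\cup Q$ in $I_t\cup B_t$.
\end{itemize}
The \emph{key} of $P$ is the list of the traces of the vertices of $P\setminus A$ on $S_A=B_t\cup D(A)$. For each context and each key, we keep one fitting set $P$, if there is one.

We have $|S_A|=w^{O(1)}$. If there are more than $(|S_A|+1)^{k-1}$ traces on some $S_A$, we answer yes by the Sauer--Shelah lemma. Otherwise there are $w^{O(k)}$ traces on each $S_A$ and on $B_t$. Hence there are $w^{O(k^2)}$ pairs of a context and a key, a bound that does not depend on $|\cP|$. The work at each node is $w^{O(k^2)}n^{O(1)}$.

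It remains to check that the pruned family is representative. It suffices to consider a shattered $k$-set $X$ with $P=X\cap I_t\in\cP$. Take $A$ from Lemma~\ref{lem:few} with $B=B_t$, and let $Q=X\setminus(I_t\cup A)$. Then $Q$ is disjoint from $I_t\cup B_t$, so it has no neighbors in $I_t$. The set $A$ and the traces of the vertices of $Q$ on $B_t$ form a context, which $P$ fits. Let $P'$ be the set kept for this context and the key of $P$. Then
\[
X'=(X\setminus I_t)\cup P'=A\cup P'\cup Q
\]
has size $k$, and all its subsets meeting $P'\setminus A$ are traces because $P'$ fits.

Any other subset $Y$ of $X'$ lies in $A\cup Q$. Choose a witness $v$ of $Y$ on $X$, taking $v\in D(A)$ if $Y\subseteq A$. If instead $Y$ meets $Q$, then $v\notin I_t$. So either $v\in S_A$ or $v\notin I_t\cup B_t$. In the first case, $v\notin N[P\setminus A]$ and the equality of keys give $v\notin N[P'\setminus A]$. In the second case, the same holds because $P'\subseteq I_t$. Thus $v$ is a witness of $Y$ on $X'$, and $X'$ is shattered.
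\end{proof}

\section{Conclusion}

Under ETH, computing the VC-dimension has a smaller dependence on treewidth for graphs than for set systems. The reason is that, in a graph, many different attachments to a set of witnesses already force a large shattered set.

Two questions remain. First, a graph with a vertex cover of size $w$ has all weak coloring numbers at most $w+1$. By Theorem~\ref{thm:lbgraph}, the exponent $k^4$ in Theorem~\ref{thm:main} thus cannot be lowered to $o(k^2)$ under ETH, and we do not know its optimal order. Second, Lemma~\ref{lem:few} discards witnesses even when they are not twins. It would be interesting to test whether it strengthens the graph reduction of~\cite{CCDV} on real networks.

\appendix

\section{Proof of Theorem~\ref{thm:lbset}}\label{app:set}

By the sparsification lemma~\cite{IPZ} and the usual splitting of variables, ETH yields a constant $\lambda>0$ such that the following problem cannot be solved in time $O(2^{\lambda\nu})$: decide the satisfiability of a CNF formula with $\nu$ variables, at most three literals per clause, and at most three occurrences of each variable. Both of our reductions start from such a formula, with $\nu$ large.

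An \emph{agreement instance} has $h$ players and a set of bits, each bit being shared by exactly two players. Player $i$ has a list $L_i$ of allowed assignments to its bits. A \emph{solution} chooses $a_i\in L_i$ for each $i$, so that the two owners of every bit give it the same value.

\begin{lemma}\label{lem:agree}
For every even $h$ with $2\le h\le\nu$, the formula can be transformed in time $2^{O(\nu/h)}\nu^{O(1)}$ into an equivalent agreement instance with $h$ players, each owning at most $21\nu/h$ bits.
\end{lemma}
\begin{proof}
Distribute the variables evenly among $h/2$ players, and the at most $3\nu$ clauses evenly among the other $h/2$. Each occurrence of a variable in a clause is a bit, shared by the two corresponding players. A player of the first kind requires all occurrences of each of its variables to be equal. A player of the second kind requires its clauses to be satisfied. Every player owns at most $3\lceil6\nu/h\rceil\le21\nu/h$ bits.
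\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbset}]
Let $h$ be the least positive even integer with $21\nu/h\le4^h/8$, and put $m=4^h$. Then $\nu=\Theta(m\log m)$. Apply Lemma~\ref{lem:agree}. We construct $2^{O(m)}$ set systems, each with at most $m$ ranges and $2^{O(m)}$ elements, such that the instance has a solution if and only if one of them has a shattered set of size $2h$.

With only $2^{2h}$ ranges, every trace on such a set must occur exactly once. This rigidity lets a single range test $\Theta(h)$ bits. The difficulty is to make the traces of an unknown solution pairwise distinct, and we achieve this by trying a small family of masks.

\medskip\noindent\emph{Scheduling the bits.}
Split the bits shared by each pair of players into as few \emph{bundles} as possible, of size at most $2^{h-1}-1$. For large $h$, each player is involved in at most
\[
\frac{4^h/8}{2^{h-1}-1}+h\le2^{h-1}
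\]
bundles. So we can greedily color the bundles with colors $\gamma\in\{0,1\}^h$, in such a way that bundles with a common player get different colors. The bundles of color $\gamma$ form a matching on the players. Add empty bundles to extend it to a perfect matching $M_\gamma$.

A \emph{cell} of color $\gamma$ is a pair $(t,\{i,j\})$ with $t\in\{0,1\}^h$, $\{i,j\}\in M_\gamma$ and $t_i\ne t_j$. Each pair of $M_\gamma$ has $2^{h-1}$ cells. Place the bits of its bundle in distinct cells among these, which leaves at least one of them empty. Let $C_\gamma$ be the set of cells of color $\gamma$, so that $|C_\gamma|=h2^{h-2}$. An assignment $a$ gives a cell $\kappa$ the value $a(\kappa)$ of the bit placed there, and the value $0$ if $\kappa$ is empty.

\medskip\noindent\emph{Masks.}
For $f\in\{0,1\}^{C_\gamma}$, define a map $\pi_f$ from $\{0,1\}^h$ to itself. The string $\pi_f(t)$ is obtained from $t$ by flipping both coordinates $i$ and $j$ for every cell $(t,\{i,j\})$ on which $f$ equals $1$. Call $f$ \emph{good} if $\pi_f$ is a bijection.

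Group the strings $t$ into classes according to the integer vector $(t_i+t_j)_{\{i,j\}\in M_\gamma}$. For uniformly random $f$, the strings $\pi_f(t)$ are independent, and each is uniform in the class of $t$. A class of size $q$ is thus permuted with probability $q!/q^q\ge e^{-q}$. Hence $f$ is good with probability at least $e^{-2^h}$.

Say that a mask $\mu\in\{0,1\}^{C_\gamma}$ \emph{covers} $a\in\{0,1\}^{C_\gamma}$ if $a\oplus\mu$ is good. By averaging, for any set of vectors, some mask covers at least an $e^{-2^h}$ fraction of it. Choosing masks greedily, we obtain a family $\Lambda_\gamma$ that covers all vectors, with
\[
|\Lambda_\gamma|\le\bigl\lceil|C_\gamma|\,e^{2^h}\bigr\rceil=2^{O(2^h)} .
\]
Exhaustive search carries this out in time $2^{O(h2^h)}=2^{o(m)}$.

\medskip\noindent\emph{The set systems.}
We build one set system for each choice of masks $(\mu_\gamma)_\gamma\in\prod_\gamma\Lambda_\gamma$. There are $2^{O(m)}$ choices. The ranges are indexed by the $m$ \emph{rows} $(\gamma,t)\in\{0,1\}^h\times\{0,1\}^h$. We describe each element by its membership bit in every row.
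\begin{itemize}
\item For $i\in[h]$, the element $y_i$ has bit $\gamma_i$ in row $(\gamma,t)$.
\item For $i\in[h]$ and $a\in L_i$ there is an element $x_{i,a}$. Let $j$ be the partner of $i$ in $M_\gamma$. If $t_i=t_j$, the bit of $x_{i,a}$ in row $(\gamma,t)$ is $t_i$. Otherwise it is $t_i\oplus a(\kappa)\oplus\mu_\gamma(\kappa)$, where $\kappa$ is the cell $(t,\{i,j\})$ of color $\gamma$.
\end{itemize}
There are at most $h+h2^{m/8}$ elements.

\medskip\noindent\emph{A solution gives a shattered set.}
A solution $(a_i)$ assigns a value to every cell, and so defines a vector $a^\gamma\in\{0,1\}^{C_\gamma}$ for each $\gamma$. Choose $\mu_\gamma\in\Lambda_\gamma$ covering $a^\gamma$. On the elements $y_1,\dots,y_h,x_{1,a_1},\dots,x_{h,a_h}$, row $(\gamma,t)$ has the trace $(\gamma,\pi_{a^\gamma\oplus\mu_\gamma}(t))$. These traces run through all of $\{0,1\}^{2h}$.

\medskip\noindent\emph{A shattered set gives a solution.}
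Let $X$ be a shattered set of size $2h$ in one of the systems. Every trace on $X$ comes from exactly one row, so any two elements of $X$ have equal bits in exactly half of the rows. Two elements of the same player $i$ have equal bits in all rows with $t_i=t_j$, where $j$ is the partner of $i$ in $M_\gamma$. These are already half of the rows, and the two elements also have equal bits at the empty cells. So $X$ has at most one element per player. It therefore consists of $y_1,\dots,y_h$ and one element $x_{i,a_i}$ for each $i$.

Fix $\gamma$ and $\{i,j\}\in M_\gamma$. The rows with trace $\gamma$ on $y_1,\dots,y_h$ are the $2^h$ rows $(\gamma,t)$. As every trace on $X$ occurs once, $x_{i,a_i}$ and $x_{j,a_j}$ have equal bits in exactly $2^{h-1}$ of them. The rows with $t_i=t_j$ account for all of these. The two bits thus differ whenever $t_i\ne t_j$, which means that $a_i(\kappa)=a_j(\kappa)$ for every cell $\kappa$ of this pair. Every shared bit was placed in some cell, so $(a_i)$ is a solution.

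\medskip
An algorithm running in time $2^{o(m\log m)}n^{O(1)}$ would process all these systems in time $2^{O(m)}\cdot2^{o(m\log m)}=2^{o(\nu)}$, contradicting ETH. The ranges form a vertex cover of the incidence graph, so its vertex cover number and treewidth are at most $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lbgraph}}\label{app:graph}

\begin{proof}
As in the reductions of~\cite{DEF,DGMR}, most traces are supplied unconditionally and the others encode constraints. Let $h\le\nu$ be even and sufficiently large, and apply Lemma~\ref{lem:agree}. Split the bits of each pair of players into as few bundles as possible, of size at most $b=\lceil\nu/h^2\rceil$. Each player is involved in at most $22h$ bundles, so there are at most $11h^2$ bundles in all.

Put $k=100h$. To each bundle $\beta$, shared by players $i$ and $j$, assign its own subset $J_\beta$ of $[k]\setminus[h]$, and let $I_\beta=\{i,j\}\cup J_\beta$. We define a bipartite graph $G$ whose vertices are \emph{columns} and \emph{rows}.
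\begin{itemize}
\item For $i\in[h]$ and $a\in L_i$, there is a column $x_{i,a}$ of type $i$. For $i\in[k]\setminus[h]$, there is a single column of type $i$.
\item For each $I\subseteq[k]$ that is none of the sets $I_\beta$, a \emph{fixed row} is adjacent to all columns with a type in $I$.
\item For each bundle $\beta$ shared by $i$ and $j$, and each assignment $u$ to $\beta$, there is a \emph{bundle row}. It is adjacent to the columns with a type in $J_\beta$, and to those columns of types $i$ and $j$ whose assignment extends $u$.
\end{itemize}
A solution selects one column of each type, and these $k$ columns are shattered.

Conversely, let $X$ be a shattered $k$-set. The closed neighborhoods of a row and a column have at most $2<2^{k-2}$ common vertices. So $X$ consists only of rows or only of columns.

Suppose that $X$ consists of rows. The rows have at most $k+1$ traces on $X$, and the columns of type greater than $h$ have at most $k$. The columns of one player have the same neighbors among the fixed rows, and each has at most $22h=0.22k$ other neighbors. By the entropy bound on binomial sums, the number of traces on $X$ is at most
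\[
2k+1+h\sum_{j\le0.22k}\binom kj\le2k+1+h2^{0.77k}<2^k,
\]
a contradiction.

Hence $X$ consists of columns. The closed neighborhoods of two columns of the same player differ in at most $44h+2<2^{k-1}$ vertices, so $X$ has exactly one column of each type. For a bundle $\beta$, the subset of $X$ with types $I_\beta$ has at least two members, so its witness is a row. This row is not fixed, and the set $J_\beta$ forces it to be a row of $\beta$. The two selected assignments thus agree on $\beta$. We conclude that $\vc(G)\ge k$ if and only if the instance has a solution.

For~(a), let $h$ be a constant. The rows form a vertex cover of size $w\le2^k+11h^22^b=O(2^{\nu/h^2})$, and $n=O(2^{21\nu/h})$. An algorithm running in time $f(k)w^{o(k^2)}n^{o(k)}$ would decide the formula in time $O(2^{\theta(h)\nu})$, including the construction, where $\theta(h)\to0$ as $h\to\infty$. For large $h$ we have $\theta(h)<\lambda$, contradicting ETH.

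For~(b), let $h=2\lceil\varepsilon\nu\rceil$ for a small constant $\varepsilon>0$. The columns form a vertex cover of size $w\le99h+h2^{11/\varepsilon}$, which is linear in $\nu$. For large $\nu$, both $n$ and the construction time are $2^{O(\varepsilon\nu)}$, with an absolute implied constant. An algorithm running in time $2^{o(w)}n^{O(1)}$ would decide the formula in time $2^{O(\varepsilon\nu)}$, which contradicts ETH for small $\varepsilon$.
\end{proof}

\end{document}
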